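\documentclass[11pt,reqno]{amsart}
\usepackage{a4,amssymb,amsmath,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Robust regulation at a polynomial rate]{Sufficient and Necessary Conditions for Robust Regulation of Separated Frequencies at a Polynomial Rate}
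\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} {\small
We consider linear plants on Hilbert spaces with bounded input and output operators of finite rank. We ask when an error feedback controller with bounded input and output operators can robustly regulate infinitely many frequencies, with a bounded closed loop that decays like $t^{-1/\alpha}$. For uniformly separated frequencies, this is possible if and only if three conditions hold: the plant can be stabilized at that rate with bounded forced motions; the regulator equations of the state feedback problem are solvable; and the Rosenbrock matrices, with input and output scaled by a square summable sequence, have right inverses of order $|\om|^{\alpha}$. For exponentially stabilizable and detectable plants the last condition is the convergence of an explicit series, and this series gives the infimum of the possible exponents for an arbitrary set of frequencies. For periodic signals and an exponentially stable scalar plant whose gain at the $k$th harmonic is comparable to $(1+|k|)^{-\nu}$, an internal model is compatible with exactly the exponents $\alpha>\nu+1$. If the controller may be any regular linear system, the exact range is $\alpha\ge\nu$.}

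\section{INTRODUCTION}

We study how fast feedback can make the output of the plant
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t)+\mathcal U_d(t),\qquad y(t)=Cz(t),\qquad t\ge0,
\end{equation}
follow a signal with infinitely many frequencies. Throughout, $A$ generates a $C_0$-semigroup $T_A(t)$ on a complex Hilbert space $Z$, the Hilbert spaces $U$ and $Y\neq\{0\}$ are finite-dimensional, $B\in\cL(U,Z)$ and $C\in\cL(Z,Y)$. We write $R(\lambda,A)=(\lambda-A)^{-1}$ and $H(\lambda)=CR(\lambda,A)B$.

The reference and the disturbance are produced by the exosystem
\begin{equation}\label{exo}
\dot w(t)=Sw(t),\qquad y_r(t)=Qw(t),\qquad \mathcal U_d(t)=Pw(t),
\end{equation}
with $P$ and $Q$ bounded. Its state space is an orthogonal sum $W=\bigoplus_{\om\in\Lambda}W_\om$ of Hilbert spaces, where $\emptyset\ne\Lambda\subset\R$ and $S=i\om$ on $W_\om$. We call $\Lambda$ \emph{separated} if the distances between its points have a positive lower bound, as they do for periodic signals.

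Only the error $e=y-y_r$ is measured. Unless stated otherwise, a \emph{controller} is a system
\begin{equation}\label{ctrl}
\dot\eta=F\eta+Ge,\qquad u=K\eta+De,
\end{equation}
where $F$ generates a $C_0$-semigroup on a Hilbert space and $G,K,D$ are bounded. The closed-loop state $x=(z,\eta)$ satisfies $\dot x=\cA x+\Delta w$, where
\begin{equation}\label{cl}
\cA=\begin{pmatrix}A+BDC&BK\\ GC&F\end{pmatrix},\qquad
\cG=\begin{pmatrix}BD\\ G\end{pmatrix},\qquad
\Delta=\begin{pmatrix}P\\0\end{pmatrix}-\cG Q .
\end{equation}
We also put $\cC x=Cz$ and $\cK x=K\eta$.

In finite dimensions, Francis \cite{Fr} reduced regulation to the regulator equations
\begin{equation}\label{reg}
\Pi S=A\Pi+B\Gamma+P\quad\text{on }D(S),\qquad C\Pi=Q .
\end{equation}
Francis and Wonham \cite{FW} showed that a robust regulator contains an internal model of the exosystem. Davison \cite{Da} proved that one exists exactly when the plant can be stabilized and the Rosenbrock system
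\begin{equation}\label{ros}
(i\om-A)z-Bu=d,\qquad Cz=r
\end{equation}
is solvable for all $\om\in\Lambda$, $d\in Z$ and $r\in Y$. The theory based on \eqref{reg} was carried to distributed plants by Byrnes et al.\ \cite{BLGS}, and to infinite-dimensional exosystems by Immonen and Pohjolainen \cite{IP}. Boulite, Bouslous, Maniar and Saij \cite{BBMS} added a rate. They showed that if a state feedback stabilizes the plant at the rate $t^{-1/\alpha}$, then a solution of \eqref{reg} gives regulation at the same rate. Their control law uses the full states $z$ and $w$.

With error feedback the internal model must be stabilized as well, and this slows the loop down. Exponential stability is impossible for strictly proper plants and general periodic signals, as was observed in repetitive control \cite{HYON}. H\"am\"al\"ainen and Pohjolainen \cite{HP} obtained strongly stable loops. Polynomially stable loops were constructed by pole placement in \cite{PP14} and for passive plants in \cite{P19}, and solvability was studied in the frequency domain in \cite{LP}. The closest work is that of Paunonen \cite[Theorem 1]{P17}, on exponentially stabilizable and detectable plants with separated frequencies. If the pseudoinverses satisfy $\|H(i\om)^\dagger\|=O(|\om|^\nu)$ on $\Lambda$, his controllers reach every exponent $\alpha>2\nu+1$. (He allows unbounded observation and Banach spaces, and his rate carries a logarithmic factor.) To our knowledge it has not been determined which exponents are possible, even for exponentially stable scalar plants.

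Let $\jb s=1+|s|$ and $\alpha>0$. We call an operator $A$ \emph{$\alpha$-stable} if it generates a bounded semigroup, $i\R\subset\rho(A)$, and $\|R(is,A)\|=O(\jb s^\alpha)$. The \emph{error feedback regulation problem} EFRP$(\alpha)$ asks for a controller with the following properties.
\begin{itemize}
\item[$\bullet$] The operator $\cA$ is $\alpha$-stable.
\item[$\bullet$] For all initial states $x_0$ and $w_0$, the state $x(t)$ is bounded and $e(t)\to0$.
\item[$\bullet$] The controller has an \emph{internal model} of $\Lambda$, that is,
\begin{equation}\label{im}
\om\in\Lambda,\quad (i\om-F)\eta=Ge\quad\Longrightarrow\quad e=0 .
\end{equation}
\end{itemize}
Condition \eqref{im} restates the $\mathcal G$-conditions of \cite{HP}, which express robustness; see \cite{PP10} and \cite[Theorem 13]{P17}. A solution gives $e(t)=O(t^{-1/\alpha})$ for $x_0\in D(\cA)$ and $w_0\in D(S)$.

Our main result, Theorem \ref{main}, says that for separated $\Lambda$ the problem is solvable if and only if the following three conditions hold.
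\begin{itemize}
\item[$(S_\alpha)$] Some controller makes $\cA$ $\alpha$-stable and keeps $x(t)$ bounded for all $x_0,w_0$.
\item[$(E)$] The equations \eqref{reg} have a solution $\Pi\in\cL(W,Z)$, $\Gamma\in\cL(W,U)$.
\item[$(R_\alpha)$] There are $c>0$ and numbers $\eps_\om>0$ with $\sum_{\om\in\Lambda}\eps_\om^2<\infty$ such that, for all $\om\in\Lambda$, $d\in Z$ and $r\in Y$, the system \eqref{ros} has a solution with
\begin{equation}\label{R}
\|z\|+\eps_\om^{-1}\|u\|\le c\,\jb\om^\alpha\big(\|d\|+\eps_\om\|r\|\big).
\end{equation}
\end{itemize}
Thus $(R_\alpha)$ is the form that Davison's condition takes at a prescribed polynomial rate. Condition $(S_\alpha)$ asks for no tracking. It holds if the plant is exponentially stabilizable and detectable. It also holds, with the zero controller, if $A$ is $\alpha$-stable and $P$ is conform in the sense of \cite{BBMS}. We do not analyse it further; see \cite{FP} for recent work on polynomial stabilization by observers.

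For exponentially stabilizable and detectable plants the answer depends on a single function,
\[
\kappa(\om)=1+\sup_{\|r\|=1}\ \inf\{\|u\|:\ (i\om-A)z=Bu,\ Cz=r\}\in[1,\infty].
\]
It equals $1+\|H(i\om)^\dagger\|$ if $i\om\in\rho(A)$ and $H(i\om)$ is onto. For such plants and separated $\Lambda$, the problem is solvable if and only if $(E)$ holds and
\begin{equation}\label{series}
\sum_{\om\in\Lambda}\frac{\kappa(\om)}{\jb\om^{\alpha}}<\infty
\end{equation}
(Corollary \ref{expcor}). So the signals need no more smoothness than they do for state feedback, and $2\nu+1$ is replaced by the sharp value $\nu+1$. For the same plants and frequencies, a similar series describes which transient costs of the individual harmonics can be achieved together (Theorem \ref{transient}). For the same plants and an arbitrary set $\Lambda$, the series \eqref{series} gives the infimum of the exponents compatible with an internal model (Theorem \ref{nogap}). Without separation we do not decide in general whether the infimum is attained. Finally, Theorem \ref{regular} treats regular linear systems as controllers, for separated $\Lambda$ and plants that some controller \eqref{ctrl} makes $\alpha$-stable. An internal model is then compatible with $\alpha$-stability exactly when \eqref{R} holds with $\eps_\om\equiv1$.

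The controllers have the classical model-based structure of \cite{GM}. The new part is the design of their filters. For scalar, exponentially stabilizable plants with separated frequencies, stabilization under \eqref{series} is close to what Sun's pole placement theorem \cite{Sun} provides; compare \cite{PP14}. The necessity results, the treatment of plants that are only polynomially stable, and the removal of every gap condition require other arguments.

Section 2 collects resolvent estimates. Section 3 constructs the controllers. Section 4 proves the converse statements and the characterizations. Section 5 applies them to periodic tracking for SISO systems.

\section{Preliminaries on polynomially stable closed loops}

We write $m_\om=\jb\om^\alpha$, and $c$ denotes constants that do not depend on the frequency. If $A$ is $\alpha$-stable, then so is $A^*$. By the theorem of Borichev and Tomilov \cite[Theorem 2.4]{BT}, $\alpha$-stability implies $\|T_A(t)A^{-1}\|=O(t^{-1/\alpha})$. Hence $T_A(t)\to0$ strongly, and taking powers gives
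\begin{equation}\label{decay}
\|T_A(t)A^{-l}\|\le c_l\,t^{-l/\alpha},\qquad t>0,\ l\in\mathbb N .
\end{equation}

\begin{lem}\label{bessel}
Let $\Lambda$ be separated, let $A$ generate a semigroup with growth bound less than $\xi$, and put $N_\om=R(\xi+i\om,A)$. Then
\[
\sum_{\om\in\Lambda}\|N_\om z\|^2\le c\|z\|^2,\qquad
\Big\|\sum_{\om\in\Lambda}N_\om z_\om\Big\|^2\le c\sum_{\om\in\Lambda}\|z_\om\|^2 .
\]
If $E_1,E_2$ are bounded and of finite rank, then $(\|E_1N_\om\|)$ and $(\|N_\om E_2\|)$ belong to $\ell^2(\Lambda)$.
\end{lem}

\begin{proof}
The resolvent identity gives $\|N_\om z\|\le c\|R(\xi+is,A)z\|$ for $|s-\om|\le1$. Integrate the square over disjoint intervals of a fixed length centred at the points of $\Lambda$, and apply Plancherel's theorem. This proves the first estimate. It also holds for $N_\om^*$, so the second follows by duality. The last assertion follows from the first estimate for $N_\om^*$ and $N_\om$, applied to finitely many vectors.
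\end{proof}

By \cite[Lemma 4.2]{BBMS}, a bounded operator $\Delta$ is \emph{conform} for $A$ exactly when $\Sigma S=A\Sigma+\Delta$ has a bounded solution. We take this as the definition. For separated frequencies it can be tested one frequency at a time.

\begin{lem}\label{conform}
Let $A$ be $\alpha$-stable, $\Lambda$ separated and $\Delta\in\cL(W,Z)$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\Delta$ is conform for $A$.
\item Every solution of $\dot z=Az+\Delta w$, $\dot w=Sw$ is bounded.
\item $\sup_{\om\in\Lambda}\|R(i\om,A)\Delta|_{W_\om}\|<\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Under (i) the solutions are $z(t)=T_A(t)(z_0-\Sigma w_0)+\Sigma w(t)$, which gives (ii).

Assume (ii) and take $z_0=0$. The uniform boundedness principle gives $\|z(t)\|\le c\|w_0\|$. For $w_0\in W_\om$ we have $z(t)=(e^{i\om t}-T_A(t))R(i\om,A)\Delta w_0$. Letting $t\to\infty$ proves (iii).

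Assume (iii), and set $\Sigma w=R(i\om,A)\Delta w$ for $w\in W_\om$. Then $\Sigma w=R(1+i\om,A)(\Sigma w+\Delta w)$, so $\Sigma$ extends boundedly to $W$ by Lemma \ref{bessel}. The Sylvester equation holds on finite sums of eigenvectors. These form a core for $S$, and $A$ is closed, so it holds on $D(S)$.
\end{proof}

Suppose now that $i\om\in\rho(\cA)$. The steady state for $\mathcal U_d=e^{i\om t}d$ and $y_r=e^{i\om t}r$ has the amplitudes
\begin{equation}\label{steady}
x=(z,\eta)=R(i\om,\cA)\big((d,0)-\cG r\big),\qquad e=Cz-r,\qquad u=K\eta+De .
\end{equation}
They satisfy $(i\om-A)z=Bu+d$ and $(i\om-F)\eta=Ge$. If $\om\in\Lambda$ and the controller has an internal model, then $e=0$. In that case $z$ and $u=\cK x$ solve \eqref{ros}, and
\begin{equation}\label{unit}
\cC R(i\om,\cA)\cG=-I .
\end{equation}

If $\cA$ generates a bounded semigroup and $\Lambda$ is separated, we put
\begin{equation}\label{a}
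a_\om=\|N_\om\cG\|+\|\cK N_\om\|+\|\cC N_\om\|,\qquad N_\om=R(1+i\om,\cA).
\end{equation}
By Lemma \ref{bessel}, $(a_\om)\in\ell^2(\Lambda)$.

\begin{lem}\label{loop}
Let $\cA$ be $\alpha$-stable and $\Lambda$ separated.
\begin{enumerate}[\rm(i)]
\item For $\om\in\Lambda$ and $R=R(i\om,\cA)$,
\begin{align*}
\|R\cG\|+\|\cK R\|+\|\cC R\|&\le c\,m_\om a_\om,\\
\|\cK R\cG\|+\|\cC R\cG\|&\le c\,(a_\om+m_\om a_\om^2).
\end{align*}
\item If the controller has an internal model and $\Delta$ is conform for $\cA$, then it solves {\rm EFRP}$(\alpha)$. Moreover $(E)$ holds, and
\[
\|e(t)\|\le c\,t^{-1/\alpha}\big(\|\cA x_0\|+\|w_0\|+\|Sw_0\|\big)
\]
for $t>0$, $x_0\in D(\cA)$ and $w_0\in D(S)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from $R=N_\om(I+R)=(I+R)N_\om=N_\om+N_\om(I+R)N_\om$.

For (ii), let $\Sigma S=\cA\Sigma+\Delta$. If $w\in W_\om$, then $\Sigma w$ is the steady state \eqref{steady} for $d=Pw$ and $r=Qw$. Hence $\cC\Sigma=Q$, and $e(t)=\cC T_\cA(t)(x_0-\Sigma w_0)$. This tends to zero, and \eqref{decay} gives the rate. The first component $\Pi$ of $\Sigma$ and $\Gamma=\cK\Sigma$ solve \eqref{reg}.
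\end{proof}

We need one more fact. Suppose that $A_L=A+LC$ is exponentially stable for some bounded $L$. Since $C$ has finite rank, $\|CR(\lambda,A_L)\|\to0$ as $|\lambda|\to\infty$ in a half-plane $\re\lambda\ge-\delta_0$ with $\delta_0>0$. The identity $\lambda-A=(I+LCR(\lambda,A_L))(\lambda-A_L)$ shows that $R(\lambda,A)$ exists and is uniformly bounded for large $\lambda$ in this half-plane, and that
\begin{equation}\label{high}
\|CR(\lambda,A)\|+\|H(\lambda)\|+\|H'(\lambda)\|\to0,\qquad|\lambda|\to\infty,\ \re\lambda\ge-\delta_0 .
\end{equation}
In particular, $\kappa(\om)\to\infty$ as $|\om|\to\infty$.

\section{Sufficient conditions for the solvability of the EFRP}

Both constructions in this section use two standard reductions. The first is a preliminary feedback. Given a controller $(F_0,G_0,K_0,D_0)$, introduce new inputs $(u',y')\in U\times Y$ by
\begin{equation}\label{pre}
\dot\eta_0=F_0\eta_0+G_0(e+y'),\qquad u=K_0\eta_0+D_0e+u' .
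\end{equation}
Let $\cA_0,\Delta_0$ be the corresponding operators \eqref{cl}. The result is a new plant, in which $A,B,C,P$ are replaced by $\cA_0,\diag(B,G_0),\cC,\Delta_0$. A controller for the new plant, combined with \eqref{pre}, is a controller for the original plant with the same closed loop. The combination inherits \eqref{im}.

The second reduction applies when $i\Lambda\subset\rho(A)$. Take a filter $(F_f,G_f,K_f)$ with $i\Lambda\subset\rho(F_f)$ and transfer function $q(\lambda)=K_fR(\lambda,F_f)G_f$. Form the controller
\begin{equation}\label{imc}
\dot{\hat z}=A\hat z+Bu,\qquad \dot\zeta=F_f\zeta+G_fv,\qquad v=e-C\hat z,\qquad u=K_f\zeta .
\end{equation}
It has an internal model provided that
\begin{equation}\label{interp}
H(i\om)q(i\om)=-I,\qquad\om\in\Lambda .
\end{equation}
Indeed, the premise of \eqref{im} gives $C\hat z=H(i\om)q(i\om)v=-v$, so $e=0$. With $\tilde z=z-\hat z$, the closed loop is the cascade
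\begin{equation}\label{cascade}
\dot{\tilde z}=A\tilde z+\mathcal U_d,\qquad
\dot\zeta=F_f\zeta+G_f(C\tilde z-y_r),\qquad
\dot{\hat z}=A\hat z+BK_f\zeta .
\end{equation}

A cascade of $\alpha$-stable systems need not be bounded, because slow modes of the first copy of $A$ may resonate with those of the second. We prevent this by passing each frequency through a long chain of narrow filters.

\begin{lem}\label{chain}
Let $A$ be $\alpha$-stable, let $\Lambda$ be separated, and let $n>1+\alpha/2$ be an integer. Put $h_\om=\delta/m_\om$ and $\mu_\om=i\om-h_\om$, where $0<\delta\le1$ is so small that $h_\om\|R(i\om,A)\|\le1/2$ on $\Lambda$. Let $C_\om\in\cL(Z,U)$ satisfy
\[
\sup_{\om\in\Lambda}\big(\|C_\om\|+\|C_\om R(i\om,A)\|\big)<\infty .
\]
Then the equations
\begin{gather*}
\dot z=Az,\qquad \dot\zeta_{\om,1}=\mu_\om\zeta_{\om,1}+C_\om z,\\
\dot\zeta_{\om,l}=\mu_\om\zeta_{\om,l}+h_\om\zeta_{\om,l-1}\quad(2\le l\le n)
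\end{gather*}
define a $C_0$-semigroup on $Z\times\ell^2(\Lambda;U^n)$ with an $\alpha$-stable generator, and
\begin{equation}\label{adm}
\int_0^\infty\sum_{\om\in\Lambda}h_\om\|\zeta_{\om,n}(t)\|^2\,dt\le c\big(\|z(0)\|^2+\|\zeta(0)\|^2\big).
\end{equation}
\end{lem}

\begin{proof}
First let all $C_\om$ vanish. The block at $\om$ is then $i\om+h_\om J$, where $J$ is a fixed Jordan matrix with eigenvalue $-1$. Its semigroup is bounded by $ce^{-h_\om t/2}$. Its resolvent at $is$ is bounded by $c(h_\om+|s-\om|)^{-1}\le c\jb s^\alpha$. So the lemma holds for these free chains.

In general, a Neumann series gives $\mu_\om\in\rho(A)$, $\|h_\om R(\mu_\om,A)\|\le1$ and $\|C_\om R(\mu_\om,A)\|\le c$. Define
\[
\Xi_{\om,l}=(-h_\om)^{l-1}C_\om R(\mu_\om,A)^l .
\]
Since $R(\mu,A)A=\mu R(\mu,A)-I$ on $D(A)$, the variables $\zeta_{\om,l}+\Xi_{\om,l}z$ satisfy the free equations. Put $N_\om=R(1+i\om,A)$. From
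$R(\mu_\om,A)=\big(I+(1+h_\om)R(\mu_\om,A)\big)N_\om$
we get
\[
\|\Xi_{\om,l}z\|\le c\|N_\om^lz\| .
\]
By Lemma \ref{bessel}, $\Xi$ is bounded from $Z$ to $\ell^2(\Lambda;U^n)$. The system is therefore similar to the direct sum of $A$ and the free chains. This proves the first assertion.

It remains to bound the contribution of $\Xi_{\om,n}z(t)$ to \eqref{adm}. By \eqref{decay} and $\|AN_\om\|\le c\jb\om$,
\[
\|T_A(t)N_\om^{n-1}\|\le c\min\big\{1,(m_\om/t)^{(n-1)/\alpha}\big\}.
\]
Since $2(n-1)>\alpha$, the square of the right side has integral at most $cm_\om$. Therefore
\[
\sum_\om h_\om\int_0^\infty\|\Xi_{\om,n}T_A(t)z\|^2dt\le c\sum_\om\|N_\om z\|^2\le c\|z\|^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{suff}
Let $\Lambda$ be separated. If $(S_\alpha)$, $(E)$ and $(R_\alpha)$ hold, then {\rm EFRP}$(\alpha)$ is solvable.
\end{thm}

\begin{proof}
\emph{Step 1: the weights.} Take the solution of \eqref{ros} given by $(R_\alpha)$ for $d=0$ and $\|r\|=1$. For a fixed large $\xi$ we have $r=CR(\xi+i\om,A)(\xi z+Bu)$. Hence
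\[
1\le c\,m_\om\eps_\om\|CR(\xi+i\om,A)\| .
\]
Lemma \ref{bessel} shows that
\begin{equation}\label{msum}
(R_\alpha)\quad\Longrightarrow\quad\sum_{\om\in\Lambda}m_\om^{-1}<\infty .
\end{equation}
Inequality \eqref{R} persists when $\eps_\om$ is increased, so we may assume $m_\om\eps_\om^2\ge1$. The operator $\Gamma$ has finite rank, so we may also assume $\eps_\om\ge\|\Gamma|_{W_\om}\|$.

\emph{Step 2: reduction to a stable plant.} Apply \eqref{pre} to the controller in $(S_\alpha)$. Then $\cA_0$ is $\alpha$-stable, and $\Delta_0$ is conform for it by Lemma \ref{conform}. The operators $(\Pi,0)$ and $(\Gamma,0)$ solve the regulator equations of the new plant.

To check $(R_\alpha)$ for the new plant, take data $(d,f)$ and $r$. Let $(z,u)$ solve \eqref{ros} and satisfy \eqref{R}. Put
\[
(z^\circ,\eta_0)=R(i\om,\cA_0)(0,f),\qquad u'=u-D_0r-K_0\eta_0,\qquad y'=Cz^\circ-r .
\]
Then $(i\om-\cA_0)(z,\eta_0)-(Bu',G_0y')=(d,f)$ and $Cz=r$. We have $\|\eta_0\|\le cm_\om\|f\|$. By Lemma \ref{loop}(i), also $\|K_0\eta_0\|+\|Cz^\circ\|\le cm_\om a_\om\|f\|$. Increase $\eps_\om$ so that $\eps_\om\ge a_\om$. Since $\eps_\om^{-1}\|r\|\le m_\om\eps_\om\|r\|$, inequality \eqref{R} holds for the new plant.

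From now on we may therefore assume that $A$ is $\alpha$-stable and that $P$ is conform for $A$.

\emph{Step 3: the filter.} Write $R_\om=R(i\om,A)$. Define positive matrices on $U$ and $Y$ by
\[
\beta_\om=(B^*R_\om^*R_\om B+\eps_\om^{-2})^{1/2},\qquad
\gamma_\om=(CR_\om R_\om^*C^*+\eps_\om^{-2})^{1/2}.
\]
They satisfy
\begin{equation}\label{bg}
\begin{gathered}
\|\beta_\om\|,\|\gamma_\om\|\le cm_\om,\qquad \|\beta_\om^{-1}\|,\|\gamma_\om^{-1}\|\le\eps_\om,\\
\|R_\om B\beta_\om^{-1}\|\le1,\qquad\|\gamma_\om^{-1}CR_\om\|\le1 .
\end{gathered}
\end{equation}
The matrix $H(i\om)$ is onto by $(R_\alpha)$. Let $E_\om=(H(i\om)\beta_\om^{-1})^\dagger$. Then
\begin{equation}\label{E}
H(i\om)\beta_\om^{-1}E_\om=I,\qquad \|E_\om y\|=\min\{\|\beta_\om u\|:H(i\om)u=y\}.
\end{equation}

We claim that $\|E_\om\gamma_\om\|\le cm_\om$. If $\|y\|\le1$, polar decomposition gives $\gamma_\om y=CR_\om d+\eps_\om^{-1}y_1$ with $\|d\|^2+\|y_1\|^2\le1$. Apply $(R_\alpha)$ to the data $-d$ and $\eps_\om^{-1}y_1$. The solution satisfies $R_\om Bu=z+R_\om d$. Hence $H(i\om)u=\gamma_\om y$ and $\|\beta_\om u\|\le cm_\om$, which proves the claim. In particular $\|E_\om\|\le cm_\om$.

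Take $n,h_\om,\mu_\om$ as in Lemma \ref{chain}, and matrices $X_\om\in\cL(Y,U)$ still to be chosen. The filter acts on $\ell^2(\Lambda;U^{2n})$ by
\begin{gather*}
\dot\zeta_{\om,1}=\mu_\om\zeta_{\om,1}+h_\om X_\om v,\qquad
\dot\zeta_{\om,l}=\mu_\om\zeta_{\om,l}+h_\om\zeta_{\om,l-1}\quad(2\le l\le2n),\\
K_f\zeta=-\sum_\om\beta_\om^{-1}\zeta_{\om,2n}.
\end{gather*}
Its transfer function is
\[
q(\lambda)=-\sum_{\om}\phi_\om(\lambda)\beta_\om^{-1}X_\om,\qquad
\phi_\om(\lambda)=\Big(\frac{h_\om}{\lambda-i\om+h_\om}\Big)^{2n}.
\]
We require $q(i\om)=-\beta_\om^{-1}E_\om$, which implies \eqref{interp}. Equivalently,
\begin{equation}\label{X}
X_\om=E_\om-\beta_\om\sum_{\om'\ne\om}\phi_{\om'}(i\om)\beta_{\om'}^{-1}X_{\om'} .
\end{equation}
We have $m_\om\le m_{\om'}\jb{\om-\om'}^\alpha$ and $2n>\alpha+2$. By separation,
\[
\sum_{\om'\ne\om}m_\om m_{\om'}|\phi_{\om'}(i\om)|
\le c\,\delta^{2n}\sum_{\om'\ne\om}\jb{\om-\om'}^{\alpha-2n}\le c\,\delta^{2n},
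\]
with $c$ independent of $\delta$. For small $\delta$, the contraction principle thus solves \eqref{X} in the class
\begin{equation}\label{XE}
\sup_\om\|X_\om-E_\om\|<\infty .
\end{equation}
Fix such a $\delta$. Then $\|h_\om X_\om\gamma_\om\|\le c$, and \eqref{bg} gives
\begin{equation}\label{Xb}
\|h_\om X_\om\|\le c\,\eps_\om,\qquad \|h_\om X_\om CR_\om\|\le c .
\end{equation}
Since $(\eps_\om)\in\ell^2$, the operators $G_f$ and $K_f$ are bounded. So \eqref{imc} is a controller with an internal model.

\emph{Step 4: stability.} Cut the unforced cascade \eqref{cascade} between $\zeta_{\om,n}$ and $\zeta_{\om,n+1}$. Its generator becomes
\[
\begin{pmatrix}\cA_1&0\\ \cO_2^*\cO_1&\cA_2\end{pmatrix},
\]
where $\cO_1$ reads $(h_\om^{1/2}\zeta_{\om,n})_\om$ and $\cO_2$ reads $(h_\om^{1/2}\zeta_{\om,n+1})_\om$. By \eqref{Xb}, Lemma \ref{chain} applies to $\cA_1$ with $C_\om=h_\om X_\om C$. By \eqref{bg}, it applies to $\cA_2^*$ with $A^*$, the set $-\Lambda$, and the operators $-\beta_\om^{-1}B^*$. Hence $\cA_1$ and $\cA_2$ are $\alpha$-stable, and
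\[
\int_0^\infty\|\cO_1T_{\cA_1}(t)x\|^2dt\le c\|x\|^2,\qquad
\int_0^\infty\|\cO_2T_{\cA_2}(t)^*x\|^2dt\le c\|x\|^2 .
\]
By the Cauchy--Schwarz inequality, the off-diagonal entry
\[
\int_0^tT_{\cA_2}(t-s)\cO_2^*\cO_1T_{\cA_1}(s)\,ds
\]
of the semigroup is bounded uniformly in $t$.

The same estimates give $\|\cO_1R(\xi+is,\cA_1)\|\le c\,\xi^{-1/2}$ for $\xi>0$. Take $\xi=\jb s^{-\alpha}$ and use the resolvent identity to obtain $\|\cO_1R(is,\cA_1)\|\le c\jb s^{\alpha/2}$. Likewise $\|R(is,\cA_2)\cO_2^*\|\le c\jb s^{\alpha/2}$. So the off-diagonal entry of the resolvent is $O(\jb s^\alpha)$, and $\cA$ is $\alpha$-stable.

\emph{Step 5: conformity.} By Lemmas \ref{conform} and \ref{loop}(ii), it remains to bound the steady states of \eqref{cascade} uniformly over $\om\in\Lambda$ and unit vectors $w\in W_\om$.

The amplitudes $\tilde z=R_\om Pw$ and $v=C\tilde z-Qw$ are bounded because $P$ is conform. The regulator equations give $R_\om B\Gamma w=\Pi w-\tilde z$ and $H(i\om)\Gamma w=-v$. By \eqref{E} and Step 1,
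\[
\|E_\om v\|^2\le\|\beta_\om\Gamma w\|^2=\|\Pi w-\tilde z\|^2+\eps_\om^{-2}\|\Gamma w\|^2\le c .
\]
In the block at $\om$ every amplitude equals $X_\om v$, which is bounded by \eqref{XE}. In a block at $\om'\ne\om$ the amplitudes are at most $c\,\eps_{\om'}$, by separation and \eqref{Xb}. Finally, $\hat z=-R_\om B\beta_\om^{-1}E_\om v$ is bounded by \eqref{bg}.
\end{proof}

The second construction needs exponential stabilizability and detectability, but no gap between the frequencies. Its filter is a cascade of notch filters, much as in the triangular realization of a Blaschke product. The main point is to order the notches according to $\kappa$. We call $\Lambda$ \emph{locally finite} if its bounded subsets are finite.

\begin{thm}\label{notch}
Let the plant be exponentially stabilizable and detectable, and let $\Lambda$ be locally finite. Let $\tau_\om>0$ satisfy $\sum_{\om\in\Lambda}\kappa(\om)/\tau_\om<\infty$. Then there is a controller with an internal model such that $T_\cA(t)$ is bounded, $i\R\subset\rho(\cA)$, and
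\begin{equation}\label{resnotch}
\|R(is,\cA)\|\le c\max\big(\{1\}\cup\{\tau_\om:\om\in\Lambda,\ |\om-s|\le1\}\big).
\end{equation}
For $\om\in\Lambda$, $x_0=0$, $\mathcal U_d=e^{i\om t}d$ and $y_r=e^{i\om t}r$, the error satisfies
\begin{equation}\label{ise}
\int_0^\infty\|e(t)\|^2dt\le c\,\tau_\om\big(\|d\|^2+\|r\|^2\big).
\end{equation}
\end{thm}

\begin{proof}
Apply \eqref{pre} to an exponentially stabilizing observer-based controller with $D_0=0$ \cite[Section 5.3]{CZ}. If $(z,u)$ solves \eqref{ros} with $d=0$, then the state $(z,0)$ and the input $(u,-r)$ do so for the new plant. Thus $\kappa$ increases by at most $1$, and we may assume that $A$ is exponentially stable.

By \eqref{high} we can enumerate $\Lambda=\{\om_1,\om_2,\dots\}$ so that $\kappa_k=\kappa(\om_k)$ is nondecreasing. The formulas
\[
u=H(i\om_k)^\dagger\big(r-CR(i\om_k,A)d\big),\qquad z=R(i\om_k,A)(Bu+d)
\]
solve \eqref{ros} linearly, with $\|z\|+\|u\|\le c_0\kappa_k(\|d\|+\|r\|)$ for some $c_0\ge1$. Put
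\[
h_k=\delta/\tau_{\om_k},\qquad g_k=(h_k\kappa_k)^{1/2},\qquad b_k=(h_k/\kappa_k)^{1/2}\le g_k,
\]
with $\delta$ so small that $c_0\sum g_k^2\le1/2$. On $\ell^2(Y)$ define
\[
(F_f\zeta)_k=i\om_k\zeta_k-g_ks_k,\qquad s_k=\sum_{l\ge k}b_l\zeta_l,\qquad (G_fv)_k=g_kv .
\]
The operator $F_f$ differs from $\diag(i\om_k)$ by an operator of norm at most $1/2$.

Since $\kappa_kb_k=g_k$ and $g_kb_k=h_k$, we have
\[
2\re\langle g_ks_k,\zeta_k\rangle=h_k\|\zeta_k\|^2+\kappa_k\big(\|s_k\|^2-\|s_{k+1}\|^2\big).
\]
Sum by parts for finitely supported $\zeta$, using that $\kappa_k$ is nondecreasing, and pass to the closure. This gives
\[
2\re\langle F_f\zeta,\zeta\rangle\le-\sum_kh_k\|\zeta_k\|^2 .
\]
So $F_f$ generates a contraction semigroup. Let $(is-F_f)\zeta=f$, and let $M(s)$ be the maximum in \eqref{resnotch}. The part of $\zeta$ with $|\om_k-s|>1$ has norm at most $\|f\|+\|\zeta\|/2$. The remaining part has squared norm at most $2\delta^{-1}M(s)\|f\|\|\zeta\|$. Hence $\|\zeta\|\le cM(s)\|f\|$. Boundary points of the spectrum are approximate eigenvalues, so $i\R\subset\rho(F_f)$ and $\|R(is,F_f)\|\le cM(s)$. The outer systems in \eqref{cascade} are exponentially stable. Therefore, for any bounded $K_f$, the closed loop is bounded and satisfies \eqref{resnotch}.

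To choose $K_f$, we solve
\begin{equation}\label{rec}
(i\om_k-A)\Pi_k-B\Gamma_k=-b_k\sum_{l>k}g_l\Pi_l,\qquad C\Pi_k=-b_kI
\end{equation}
for $\Pi_k\in\cL(Y,Z)$ and $\Gamma_k\in\cL(Y,U)$. With the linear solution of \eqref{ros} above, this is a fixed point problem for $(\Pi_k)$. In the norm $\sup_k\|\Pi_k\|/g_k$ its Lipschitz constant is at most $c_0\sum g_l^2\le1/2$. So there is a solution with $\|\Pi_k\|+\|\Gamma_k\|\le cg_k$. The operators $K_f\zeta=\sum\Gamma_k\zeta_k$ and $E=\sum g_k\Pi_k$ are bounded.

Let $\re\lambda\ge0$ and $\zeta=R(\lambda,F_f)G_fv$, so that $(\lambda-i\om_k)\zeta_k=g_k(v-s_k)$. This gives
\[
(\lambda-i\om_k+h_k)(v-s_k)=(\lambda-i\om_k)(v-s_{k+1}).
\]
Also, summing \eqref{rec} against $\zeta_k$, with all series absolutely convergent,
\[
(\lambda-A)\sum_k\Pi_k\zeta_k=BK_f\zeta+E(v-s_1),\qquad C\sum_k\Pi_k\zeta_k=-s_1 .
\]
As $s_k\to0$, these identities yield
\begin{equation}\label{sens}
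I+H(\lambda)q(\lambda)=\big(I-CR(\lambda,A)E\big)\prod_k\frac{\lambda-i\om_k}{\lambda-i\om_k+h_k}.
\end{equation}
In particular \eqref{interp} holds.

For the signals in \eqref{ise} with $\om=\om_k$, the Laplace transform of $e=v+C\hat z$ is
\[
\big(I+H(\lambda)q(\lambda)\big)\frac{CR(\lambda,A)d-r}{\lambda-i\om_k}.
\]
Each scalar factor in \eqref{sens} has modulus at most one. So this transform is bounded by $c(\|d\|+\|r\|)/|\lambda-i\om_k+h_k|$, and Plancherel's theorem gives \eqref{ise}.
\end{proof}

\section{Necessary conditions for the solvability of the EFRP}

We now show that the conditions of Section 3 cannot be weakened. For separated frequencies the obstruction comes from the sequence \eqref{a}, which is square summable whatever the controller.

\begin{thm}\label{main}
Let $\Lambda$ be separated and $\alpha>0$. Then {\rm EFRP}$(\alpha)$ is solvable if and only if $(S_\alpha)$, $(E)$ and $(R_\alpha)$ hold.
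\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{suff}. A solution of the problem clearly satisfies $(S_\alpha)$. Lemmas \ref{conform} and \ref{loop}(ii) then give $(E)$.

By \eqref{unit} and Lemma \ref{loop}(i), $1\le c(a_\om+m_\om a_\om^2)$. So every $a_\om$ is positive. Since $(a_\om)\in\ell^2$, it follows that $\inf m_\om a_\om^2>0$. Therefore $\|\cK R(i\om,\cA)\cG\|\le cm_\om a_\om^2$. The steady state \eqref{steady} solves \eqref{ros}, and Lemma \ref{loop}(i) now gives
\[
\|z\|\le cm_\om\big(\|d\|+a_\om\|r\|\big),\qquad
\|u\|\le cm_\om a_\om\big(\|d\|+a_\om\|r\|\big).
\]
This is $(R_\alpha)$ with $\eps_\om=a_\om$.
\end{proof}

\begin{cor}\label{expcor}
Let the plant be exponentially stabilizable and detectable, and let $\Lambda$ be separated. Then {\rm EFRP}$(\alpha)$ is solvable if and only if $(E)$ and \eqref{series} hold.
\end{cor}

\begin{proof}
An observer-based controller gives $(S_\alpha)$. If $(R_\alpha)$ holds, then $\kappa(\om)\le1+cm_\om\eps_\om^2$, and \eqref{series} follows from \eqref{msum}.

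Conversely, let $A+BK_1$ and $A+LC$ be exponentially stable. The pair $z_0=R(i\om,A+BK_1)d$, $u_0=K_1z_0$ solves the first equation of \eqref{ros}. Add the solution $(z_1,u_1)$ with least input for the data $0$ and $r_1=r-Cz_0$. Then $\|u_1\|\le\kappa(\om)\|r_1\|$ and $z_1=R(i\om,A+LC)(Bu_1-Lr_1)$. So \eqref{ros} has a solution with
\begin{equation}\label{kap}
\|z\|+\|u\|\le c\,\kappa(\om)\big(\|d\|+\|r\|\big).
\end{equation}
Under \eqref{series} this gives $(R_\alpha)$ with $\eps_\om^2=\kappa(\om)/m_\om$.
\end{proof}

The square summability in $(R_\alpha)$ comes from the boundedness of $G$ and $K$. In the next theorem only, we allow $(F,G,K,D)$ to be a regular linear system on a Hilbert space \cite{We}, so that $G$ and $K$ need only be admissible. This class contains the delay lines of repetitive control. Since $H(\lambda)\to0$ as $\re\lambda\to\infty$, the closed loop is again a regular linear system \cite{We}. We denote its generator by $\cA$, and read the equation in \eqref{im} in the extrapolation space of $F$.

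\begin{thm}\label{regular}
Let $\Lambda$ be separated, and suppose that some controller \eqref{ctrl} makes the closed loop $\alpha$-stable. Then a regular controller with an internal model and an $\alpha$-stable closed loop exists if and only if, for all $\om\in\Lambda$, $d\in Z$ and $r\in Y$, the system \eqref{ros} has a solution with
\[
\|z\|+\|u\|\le c\,\jb\om^\alpha\big(\|d\|+\|r\|\big).
\]
\end{thm}

\begin{proof}
Take such a controller. Regard the closed loop as a system with input $(\mathcal U_d,y_r)$ and output $u$. Let $\mathcal B$ and $\cO$ be its control and observation operators. Put $x(\lambda)=R(\lambda,\cA)\mathcal B(d,r)$, and let $u(\lambda)$ be the transfer function applied to $(d,r)$. The semigroup is bounded, so by well-posedness $R(\lambda,\cA)\mathcal B$, $\cO R(\lambda,\cA)$ and the transfer function are bounded on $\re\lambda=1$. The identities
\begin{align*}
x(i\om)&=\big(I+R(i\om,\cA)\big)x(1+i\om),\\
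u(i\om)&=u(1+i\om)+\cO R(1+i\om,\cA)x(i\om)
\end{align*}
bound both quantities by $cm_\om(\|d\|+\|r\|)$. For large $\re\lambda$ we have $(\lambda-A)z=Bu+d$ and $(\lambda-F)\eta=G(Cz-r)$. These equations extend analytically to $\lambda=i\om$, where \eqref{im} gives $Cz=r$. This proves necessity.

For sufficiency, repeat Steps 2--4 of the proof of Theorem \ref{suff} with $P=Q=0$ and a constant sequence $\eps_\om$. Square summability was used there only to show that $G_f$ and $K_f$ are bounded. Their entries are now uniformly bounded. By separation and the upper Ingham inequality, they are admissible for $\diag(i\om)$, and hence for its bounded perturbation $F_f$; see \cite{TW}. On $\re\lambda\ge1$ the terms of the series for $q$ are at most $c|\lambda-i\om|^{-2n}$. So $q$ is bounded there and tends to zero as $\lambda\to+\infty$. The filter is therefore regular, and so is the controller \eqref{imc}. The closed loop is again the cascade \eqref{cascade}. Lemma \ref{chain} assumes only uniform bounds on the $C_\om$, so Step 4 applies unchanged.
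\end{proof}

We return to controllers \eqref{ctrl}. The limitation \eqref{series} is visible in the tracking error itself, and it persists when no decay rate is imposed on the closed loop.

\begin{thm}\label{transient}
Let the plant be exponentially stabilizable and detectable. Let $\Lambda$ be separated, with $\kappa(\om)<\infty$ on $\Lambda$, and let $\tau_\om>0$. The following are equivalent.
\begin{enumerate}[\rm(i)]
\item There are $c>0$ and a controller with bounded $T_\cA(t)$ such that
$\int_0^\infty\|e(t)\|^2dt\le c\,\tau_\om$
whenever $\om\in\Lambda$, $x_0=0$, $\mathcal U_d=0$ and $y_r=e^{i\om t}r$ with $\|r\|=1$.
\item $\sum_{\om\in\Lambda}\kappa(\om)/\tau_\om<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{notch} shows that (ii) implies (i). Assume (i). The state
\[
x(t)=-\int_0^te^{i\om(t-s)}T_\cA(s)\cG r\,ds
\]
is a classical solution. It satisfies $i\om x-\dot x=T_\cA(t)\cG r$, so $f=(i\om-\cA)x$ is bounded uniformly in $t$ and $\om$. In the notation \eqref{a} we have $x=N_\om(N_\om x+N_\om f+f)$ and $\|N_\om x(t)\|\le c\,ta_\om$. It follows that
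\[
\|u(t)\|=\|\cK x+D(\cC x-y_r)\|\le c\,(1+ta_\om^2).
\]
Moreover, $(i\om-A)z-Bu=i\om z-\dot z$ is uniformly bounded.

For large $|\om|$, choose a unit vector $r$ with $\|H(i\om)^*r\|=1/(\kappa(\om)-1)$. Then
\[
|\langle Cz(t),r\rangle|\le c\,\frac{1+ta_\om^2}{\kappa(\om)-1}+c\,\|CR(i\om,A)\| .
\]
By \eqref{high} there is $c'>0$ such that, for large $|\om|$, the right side is at most $1/2$ on $0\le t\le c'\kappa(\om)/a_\om^2$. On this interval $\|e(t)\|\ge1/2$. Hence $\kappa(\om)/\tau_\om\le ca_\om^2$ for all but finitely many $\om$, which proves (ii).
\end{proof}

Without separation, Lemma \ref{bessel} is not available, and many frequencies may lie in a very short interval. We count them as zeros of a holomorphic function, by an argument of Jensen--Littlewood type.

\begin{thm}\label{nogap}
Let the plant be exponentially stabilizable and detectable, and let $\Lambda\subset\R$ be arbitrary. Call $\alpha>0$ \emph{achievable} if some controller with an internal model of $\Lambda$ makes $\cA$ $\alpha$-stable.
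\begin{enumerate}[\rm(i)]
\item If \eqref{series} holds, then $\alpha$ is achievable.
\item If $\alpha$ is achievable, then $\sum_{\om\in\Lambda,\,|\om|\le N}\kappa(\om)\le cN^\alpha(\log N)^2$ for $N\ge2$.
\end{enumerate}
Consequently, the infimum of the achievable exponents equals the infimum of the $\alpha>0$ for which \eqref{series} holds.
\end{thm}

\begin{proof}
Condition \eqref{series} makes $\Lambda$ locally finite. So (i) is Theorem \ref{notch} with $\tau_\om=m_\om$.

For (ii), put
\[
\cS(\lambda)=I+\cC R(\lambda,\cA)\cG,\qquad \Phi(\lambda)=(\cK+D\cC)R(\lambda,\cA)\cG .
\]
The plant equation gives $\cS=I+HD+H\Phi$ on $\rho(A)\cap\rho(\cA)$. The function $\cS$ is holomorphic near the closed right half-plane and tends to $I$ at $+\infty$. It vanishes on $i\Lambda$ by \eqref{unit}. Thus $\Lambda$ is locally finite. The steady states \eqref{steady} show that $\kappa(\om)\le cm_\om$ on $\Lambda$. It therefore suffices to estimate the sum over $N\le|\om|<2N$ for large $N$.

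\emph{Step 1: an integral bound.} Let $h=\delta N^{-\alpha}$. Fix $\delta$ so small that $h\kappa(\om)\le1$ for these frequencies, and that $h\|R(\lambda,\cA)\|\le1$ for $|\re\lambda|\le h$, $|\im\lambda|\le3N$. We claim that
\[
\int_{-3N}^{3N}\|\Phi'(\xi+is)\|\,ds\le\frac{c}{\max\{\xi,h\}},\qquad\xi\ge-h .
\]
We have $\|\Phi'\|\le\|(\cK+D\cC)R\|\,\|R\cG\|$ with $R=R(\xi+is,\cA)$. For $\xi\ge h$, Plancherel's theorem bounds the squared $L^2$ norm of each factor by $c/\xi$, because the operators have finite rank. For $|\xi|\le h$, the resolvent identity bounds each factor by three times its value at $h+is$. This proves the claim. Integrate from the line $\re\lambda=N$, where $\|\Phi\|\le c/N$, to obtain
\begin{equation}\label{L1}
\int_{-3N}^{3N}\|\Phi(\xi+is)\|\,ds\le c\log N,\qquad-h\le\xi\le2 .
\end{equation}

\emph{Step 2: counting near one frequency.} For a power of two $\varrho\ge1$, let
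\[
\Lambda_{N,\varrho}=\{\om\in\Lambda:\ N\le|\om|<2N,\ \varrho\le\kappa(\om)<2\varrho\}.
\]
Choose $c_1\ge1$ with $\|\Phi(\lambda)\|\le c_1/\re\lambda$ for $\re\lambda>0$, and put $\ell=12c_1/\varrho$. Let $\om_0\in\Lambda_{N,\varrho}$. Then $h\le\ell$. For large $N$ also $\ell\le1$, by \eqref{high}. Put
\[
I=[\om_0-\ell,\om_0+\ell],\qquad\Omega=[-h,2\ell]+iI .
\]
Choose a unit vector $y$ with $\|H(i\om_0)^*y\|\le2/\varrho$. By \eqref{high}, for large $N$ we have $\|H(\lambda)^*y\|\le3/\varrho$ and $\|H(\lambda)D\|\le1/2$ throughout $\Omega$. The function
\[
\psi(\lambda)=\frac{\langle\cS(\lambda)y,y\rangle}{1+\langle H(\lambda)Dy,y\rangle}
\]
is holomorphic near $\Omega$ and vanishes on $i\Lambda\cap\Omega$. It satisfies $|\psi-1|\le6\|\Phi\|/\varrho$. In particular, $|\psi-1|\le1/2$ where $\re\lambda\ge\ell$.

Fix a smooth $\vartheta\ge0$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
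\[
\chi(\xi+is)=\vartheta(\xi/\ell)\,\sinh\frac{\pi(\xi+h)}{\ell}\,\cos^2\frac{\pi(s-\om_0)}{2\ell}
\]
on $\Omega$, and $\chi=0$ elsewhere. The distributional Laplacian $\nabla^2\chi$ is a measure with two parts. On the left edge it has a nonnegative line density at most $\pi/\ell$. Inside $\Omega$ it has an area density of modulus at most $c/\ell^2$. For $\xi<\ell$ this density equals $\frac{\pi^2}{2\ell^2}\sinh\frac{\pi(\xi+h)}\ell\ge0$.

We use $\log|\psi|\le|\psi-1|$ for $\xi<\ell$, and $\big|\log|\psi|\big|\le2|\psi-1|$ for $\xi\ge\ell$. Green's formula then gives
\[
2\pi\sum_{\psi(\lambda)=0}\chi(\lambda)=\int\log|\psi|\,d(\nabla^2\chi)\le2\int|\psi-1|\,d|\nabla^2\chi| .
\]
Let $n_0$ be the number of $\om\in\Lambda$ with $|\om-\om_0|\le\ell/2$. At each of them $\chi(i\om)\ge h/\ell$. Hence
\begin{equation}\label{local}
n_0h\varrho\le c\int_I\|\Phi(-h+is)\|\,ds+\frac c\ell\int_{-h}^{2\ell}\!\int_I\|\Phi(\xi+is)\|\,ds\,d\xi .
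\end{equation}

\emph{Step 3: summation.} Let $\om_0$ run through a maximal $\ell/2$-separated subset of $\Lambda_{N,\varrho}$. The intervals $I$ overlap at most five times. So \eqref{local} and \eqref{L1} give
\[
\varrho\cdot\#\Lambda_{N,\varrho}\le ch^{-1}\log N .
\]
Only $O(\log N)$ values of $\varrho$ occur. Summing over them, and then over dyadic $N$, proves (ii). The estimate in (ii) implies \eqref{series} for every larger exponent, which gives the last assertion.
\end{proof}

\begin{rem}
By superposition of the steady states \eqref{steady}, a controller as in Theorem \ref{nogap} regulates all signals $\mathcal U_d=\sum e^{i\om t}d_\om$ and $y_r=\sum e^{i\om t}r_\om$ with $\sum_{\om\in\Lambda}\jb\om^\alpha(\|d_\om\|+\|r_\om\|)<\infty$.
\end{rem}

\section{Application: periodic tracking by error feedback for SISO systems}

We take the periodic exosystem of \cite[Section 5]{BBMS}, with $U=Y=\mathbb C$ and $P=0$. Thus $\om_k=2\pi k/p$ for $k\in\mathbb Z$. The space $W$ consists of the functions $\sum y_ke^{i\om_kt}$ with $\sum f_k^2|y_k|^2<\infty$, where $f_k\ge1$ and $\sum f_k^{-2}<\infty$. The operator $Q$ is evaluation at $0$. The choice $f_k=\jb k^\sigma$ with $\sigma>1/2$ gives the periodic Sobolev space of order $\sigma$. Write $R_k=R(i\om_k,A)$ and $H_k=H(i\om_k)$.

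\begin{thm}\label{siso}
In this setting, let $A$ be $\alpha$-stable. There is a controller for which $\cA$ is $\alpha$-stable, and $x(t)$ is bounded and $e(t)\to0$ for all $x_0$ and $w_0$, if and only if $H_k\ne0$ for all $k$,
\begin{equation}\label{sig}
\sum_k\frac1{|H_kf_k|^2}<\infty,\qquad\sup_k\frac{\|R_kB\|}{|H_kf_k|}<\infty,
\end{equation}
and the numbers $\delta_k=\jb{\om_k}^{-\alpha}/|H_k|$ satisfy
\begin{equation}\label{rate}
\sum_k\big(\delta_k+\delta_k^2\|R_kB\|^2+\delta_k^2\|CR_k\|^2\big)<\infty,\qquad
\sup_k\delta_k\|R_kB\|\,\|CR_k\|<\infty .
\end{equation}
Every such controller has an internal model.
\end{thm}

\begin{proof}
We start with the last statement. The steady state for $y_r=e^{i\om_kt}$ has zero error. So there is $\eta_k$ with $F\eta_k=i\om_k\eta_k$ and $H_kK\eta_k=1$. In particular $H_k\neq0$. Suppose that $(i\om_k-F)\eta=Ge$. After adding a multiple of $\eta_k$ to $\eta$, the input $u=K\eta+De$ satisfies $H_ku=e$. Then $(R_kBu,\eta)$ lies in the kernel of $i\om_k-\cA$, which is trivial. Hence $e=CR_kBu=0$.

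We may therefore apply Theorem \ref{main}. The zero controller gives $(S_\alpha)$. The regulator equations force $\Gamma e^{i\om_k\cdot}=1/H_k$. The first condition in \eqref{sig} says that this $\Gamma$ is bounded. By Lemma \ref{conform}, the second says that $B\Gamma$ is conform. So $(E)$ is equivalent to \eqref{sig}.

Finally, \eqref{ros} has the unique solution $u=(r-CR_kd)/H_k$, $z=R_kd+R_kBu$. Since $\|R_k\|\le c\jb{\om_k}^\alpha$, inequality \eqref{R} is equivalent to
\[
\delta_k\le c\,\eps_k^2,\qquad\delta_k\big(\|R_kB\|+\|CR_k\|\big)\le c\,\eps_k,\qquad\delta_k\|R_kB\|\,\|CR_k\|\le c .
\]
A square summable sequence with these properties exists exactly when \eqref{rate} holds.
\end{proof}

\begin{rem}
$\bullet$ Together with $H_k\neq0$, condition \eqref{sig} is the hypothesis of the state feedback result \cite[Theorem 5.1]{BBMS} for $P=0$, with conformity made explicit. Thus \eqref{rate} is exactly what is needed in addition when only the error is measured.

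$\bullet$ Let $A$ be exponentially stable, $|H_k|\asymp\jb k^{-\nu}$ and $f_k=\jb k^\sigma$. Then the problem is solvable if and only if
\[
\sigma>\nu+\tfrac12\qquad\text{and}\qquad\alpha>\nu+1 .
\]
By Theorem \ref{regular} and \eqref{kap}, a regular controller with an internal model and an $\alpha$-stable closed loop exists if and only if $\alpha\ge\nu$.

$\bullet$ Let $A$ be exponentially stable and $|H(is)|\asymp\jb s^{-\nu}$ on $\R$. Let $\Lambda$ be any set with $\#(\Lambda\cap[-N,N])\asymp N^{\theta}$ as $N\to\infty$, where $\theta>0$. By Theorem \ref{nogap}, the infimum of the achievable exponents is $\nu+\theta$. For sums of finitely many periodic signals it is $\nu+1$, whatever the arithmetic relations between the periods.
\end{rem}

We close with two plants that are $2$-stable but not exponentially stable. In both, $f_k=\jb k^\sigma$. A solution for some $\alpha<2$ would also be a solution for $\alpha=2$, so Theorem \ref{siso} decides all exponents.

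\begin{exm}[A weakly damped string]
We use a diagonal model with the spectrum of the wave equation in \cite[Example 1]{BBMS}. On $\ell^2(\mathbb Z\setminus\{0\})$ let $A=\diag(\mu_n)$, where $\mu_n=i\pi n-\delta n^{-2}$ and $\delta>0$. Let $B=(b_n)\ne0$ with $|b_n|\le c|n|^{-3}$, and let $C=B^*$.

The sequence $(b_n/\re\mu_n)$ is square summable, so $\|R_kB\|$ and $\|CR_k\|$ are bounded. The function $H(is)=\sum|b_n|^2/(is-\mu_n)$ has positive real part. By dominated convergence, $isH(is)\to\|B\|^2$ as $|s|\to\infty$. Hence $|H_k|\asymp\jb k^{-1}$.

For every period, EFRP$(\alpha)$ is therefore solvable if and only if $\sigma>3/2$ and $\alpha>2$. For $\sigma>3/2$, state feedback attains $\alpha=2$. No controller \eqref{ctrl} does.
\end{exm}

\begin{exm}[Modes that the transfer function does not see]
On $\ell^2(\mathbb Z)$ let
\[
A=\diag\big(i\om_n-\jb n^{-2}\big),\qquad B=\big(\jb n^{-1}\big)_n,\qquad Cz=z_0 .
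\]
Then $H(\lambda)=1/(1+\lambda)$, as in \cite[Example 2]{BBMS}. Both the stability of $A$ and the series \eqref{series} suggest the threshold $\alpha=2$. However, $\|R_kB\|\asymp\jb k$ and $\|CR_k\|\asymp\jb k^{-1}$. By Theorem \ref{siso}, the problem is solvable if and only if $\sigma\ge2$ and $\alpha>5/2$. So for polynomially stable plants, $(R_\alpha)$ cannot be replaced by \eqref{series}.
\end{exm}

\end{document}
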